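# Near-Optimal Deviants in Time Series Streams with O(k/ε) Stored Vectors and Constant Time per Coordinate

Claude

*Autonomous unpublished manuscript*

## Abstract

A deviant histogram describes a time series by buckets and individually stored outliers, at most $k$ in total. Muthukrishnan, Shah and Vitter approximated the optimal one within a factor $1+\epsilon$ on a univariate stream, using $O(k^3\log n/\epsilon)$ space and $O(k^4\log n/\epsilon)$ time per item. They left the multivariate case open.

We give a deterministic one-pass $(1+\epsilon)$-approximation for $d$-dimensional streams with $O(\log n)$-bit integer coordinates. It keeps $O(dk/\epsilon)$ words and spends $O(d)$ time per item in the worst case. With additional temporary memory, the deviants and buckets can be reported in time $O(k\epsilon^{-d-3}\log^2 n)$ for constant $d$, and in time $d(k/\epsilon)^{O(1/\epsilon)}$ for every $d$.

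The space is optimal for constant $\epsilon$. Its dependence on $\epsilon$ is optimal up to a logarithmic factor when $k=2$, $d$ is a large enough multiple of $\log(1/\epsilon)$, and $n=\Theta(\epsilon^{-2})$.

## 1 Introduction

A monitoring system that watches a long time series must decide which observations are unusual while remembering few of them. Whether an observation is unusual depends on its surroundings. Jagadish, Koudas and Muthukrishnan [12] made this precise through compression. A budget of $k$ units is divided between histogram buckets and points stored exactly, so as to minimize the squared error. The points worth storing are the *deviants*.

Muthukrishnan, Shah and Vitter [15] brought this problem to data streams. Their main theorem is a $(1+\epsilon)$-approximation for univariate series. It rests on the fact that the deviants of a bucket are among its highest and lowest values. Vectors have no such order, so for multivariate streams they gave a heuristic and asked for an algorithm with a guarantee. We know of no published improvement of their theorem, and no published answer to their question.

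More is known without deviants. Guha, Koudas and Shim [6] gave a streaming approximation scheme. Later algorithms [5, 7] take total time $O(n)$ plus a polynomial in $k$, $\log n$ and $1/\epsilon$. The offline schemes of [7, 18] have running times cubic in $k$. Guha [4] removed the stream length from the space bound, reaching $O(k\epsilon^{-2}\log(1/\epsilon))$. There are also coresets for multivariate segmentation without outliers [16], and for clustering unordered points with outliers [9, 10]. The latter apply to deviants in a single bucket.

Our contributions are as follows.

- We maintain a $(1+\epsilon)$-approximation deterministically, in any dimension $d$, with $O(dk/\epsilon)$ words and $O(d)$ worst-case time per item (Theorem 2). The budget $k$ is never exceeded, and the deviants are reported with their exact values. This improves both bounds in Theorem 2 of [15] and answers the multivariate question. With deviants forbidden, it also improves the space bound of [4].

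- For constant $d$ we answer a query in time $O(k\epsilon^{-d-3}\log^2 n)$ (Theorem 4). Compared with the $O(k^3\log n/\epsilon)$ query time of [15], this is better in $k$ and worse in $\epsilon$ and $\log n$. For arbitrary $d$, the time is polynomial for each fixed $\epsilon$ (Theorem 5). Both procedures use temporary memory beyond the summary.

- We show that $\Omega(dk)$ words are necessary. We also show that $\Omega(\epsilon^{-1}\log(1/\epsilon))$ bits are necessary for $k=2$ in dimension $O(\log(1/\epsilon))$ (Theorem 6). We do not prove that the product $k/\epsilon$ is necessary.

| | Deviants | Dimension | Words of space | Time per item |
|---|---|---|---|---|
| [6] | no | 1 | $O(k^2\log n/\epsilon)$ | $O(k^2\log n/\epsilon)$ |
| [15] | yes | 1 | $O(k^3\log n/\epsilon)$ | $O(k^4\log n/\epsilon)$ |
| Theorem 2 | yes | any $d$ | $O(dk/\epsilon)$ | $O(d)$ |

Our summary is a partition of the stream into blocks. Replacing a stream by a finer histogram is an established idea [4, 5], and one step of our construction is the pairwise merging of Acharya et al. [1]. Controlling only the variance of each block leads to a factor $1/\epsilon^2$ (see Section 3.4). The new ingredient is a further condition on blocks, modeled on the Hardy–Littlewood maximal function [8]. Together with exchange arguments for optimal solutions, it reduces the factor to $1/\epsilon$. A block that meets the condition continues to meet it as the stream grows, so repeated merging accumulates no error.

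### 1.1 Map.

Section 2 defines the problems. Section 3 proves the structural property and derives the streaming algorithm. Section 4 gives the fast query procedure. Section 5 treats queries in high dimension and the lower bounds, and Section 6 concludes.

## 2 Models and Problem Formulations

The stream is $v_1,\dots,v_n\in\mathbb Z^d$. As in [15], coordinates have $O(\log n)$ bits. A word has $\Theta(\log n)$ bits, and arithmetic on words takes constant time. We assume $0<\epsilon\le 1/2$, and that $d$ and $1/\epsilon$ are at most polynomial in $n$. Norms are Euclidean.

### 2.1 Histogramming.

For a nonempty set $S$ of indices, let $AVE[S]$ be the mean of its items, and let $VAR[S]=\sum_{i\in S}\|v_i-AVE[S]\|^2$. For every $h$,

$$\sum_{i\in S}\|v_i-h\|^2=VAR[S]+|S|\,\|AVE[S]-h\|^2. \tag{1}$$

Since the data are integers, a nonzero variance is at least $1/2$. A *histogram* [13] partitions the indices into intervals, called *buckets*, and gives each bucket $J$ a value $h_J\in\mathbb R^d$. We write $h(i)$ for the value assigned to index $i$.

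### 2.2 Deviant Histogramming.

A *representation* is a histogram together with a set $D$ of deviant indices. Its *size* is the number of buckets plus $|D|$. Its error on a set $S$ is

$$\mathrm{err}(S)=\sum_{i\in S\setminus D}\|v_i-h(i)\|^2,$$

and its *error* is its error on the whole stream.

**Problem 1 (Optimal Deviant Histogram, ODH).** *Find a representation of size at most $k$ with minimum error, together with the values of its deviants.*

We denote this minimum by $OPT$.

**Problem 2 (kDH).** *Find a representation of minimum error with at most $b$ buckets and at most $k$ deviants.*

An *event* is a deviant or a boundary between consecutive buckets. A representation of size at most $k$ has at most $k-1$ events. An interval *contains* a boundary if it contains the indices on both sides of it.

## 3 The Deviant Histogram Problem

We first describe blocks whose interiors can be forgotten. We then show how to maintain a short list of such blocks.

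### 3.1 Structural Property of Deviants.

Fix the stream as it stands at the time of a query, and fix an integer $q\ge2$. Put

$$\theta=OPT/k,\qquad \tau=\theta/q.$$

These two quantities appear only in the analysis.

**Definition.** An interval $B$ is *safe* if $|B|=1$, or if there is an interval $I\supseteq B$ with $VAR[I]\le\theta$ for which the following conditions hold. Here $\mu=AVE[I]$, $r_i=\|v_i-\mu\|$, and $A_J=\frac1{|J|}\sum_{i\in J}r_i$.

- **(S1)** $|B|\le |I|/q$, and $I$ has at least $2q$ indices on each side of $B$.
- **(S2)** $\sum_{i\in B}r_i^2\le\tau$.
- **(S3)** $|J\cap B|\,A_J^2\le16\tau$ for every interval $J\subseteq I$.

We call $I$ the *region* of $B$. Regions of different blocks may overlap arbitrarily. By (S2), every safe block has variance at most $\tau$.

Suppose that the stream is partitioned into safe blocks, and fix an optimal representation. In this subsection, events and $\mathrm{err}$ refer to that representation. We will move its boundaries to ends of blocks, and its deviants to first indices of blocks.

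**Lemma 1 (Isolation Lemma).** *If an interval $I$ contains at least two events, then making $I$ one bucket without deviants does not increase the size. Consequently $\mathrm{err}(I)\le VAR[I]$.*

**Proof.** The change removes at least two events and adds at most two boundaries. Give the new bucket the value $AVE[I]$, and keep all other values. The inequality follows from optimality. ∎

Call a block *critical* if it contains exactly one event and that event is not a deviant at its first index. A critical block has at least two indices, so it has a region. We define its *witnesses* as follows.

- If the event is a boundary, the witnesses are the two parts into which it divides the block.
- If the event is a deviant, the only witness is the set consisting of the first index of the block.

Witnesses contain no deviants. Every bucket that meets a critical block contains one of its witnesses.

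**Lemma 2.** *Let $S$ be any witness of a critical block $B$. The boundary in $B$ can be moved to an end of $B$, or the deviant in $B$ to its first index, while increasing the error by at most $13(\tau+\mathrm{err}(S))$.*

**Proof.** Suppose first that the event is a deviant $p$, and $S=\{x\}$. Let $h$ be the bucket value. Making $x$ the deviant adds at most

$$\|v_p-h\|^2\le2\|v_x-h\|^2+4(r_p^2+r_x^2)\le2\,\mathrm{err}(S)+4\tau .$$

Now suppose that the event is a boundary. Let $h_1$ be the value on $S$, let $h_2$ be the value on $B\setminus S$, and put $\sigma_j=\|h_j-\mu\|$. The triangle inequality and (S2) give $\sqrt{|S|}\,\sigma_1\le\sqrt{\mathrm{err}(S)}+\sqrt\tau$.

If $\sigma_2\le2\sigma_1$, give $S$ the value $h_2$. Its new error is at most

$$\big(\sqrt\tau+\sqrt{|S|}\,\sigma_2\big)^2\le\big(3\sqrt\tau+2\sqrt{\mathrm{err}(S)}\big)^2\le13(\tau+\mathrm{err}(S)).$$

Otherwise give $B\setminus S$ the value $h_1$. The error at each of its indices grows by at most

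$$(r_i+\sigma_2/2)^2-(r_i-\sigma_2)^2=3r_i\sigma_2-\tfrac34\sigma_2^2\le3r_i^2 .$$

These increases sum to at most $3\tau$. ∎

The next lemma shows that suitably chosen witnesses carry only an $O(1/q)$ fraction of the optimal error.

**Lemma 3 (Witness Lemma).** *One can choose a witness $S_B$ for each critical block $B$ so that $\sum_B\mathrm{err}(S_B)\le212\,k\tau$.*

**Proof.** Let $B$ be critical, with region $I$. Let $J$ be a bucket that meets $B$, let $S\subseteq J$ be a witness of $B$, and put $\sigma=\|h_J-\mu\|$. Let $t$ be the number of non-deviant indices in $J\cap I$. The inequality $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$ gives

$$\mathrm{err}(S)\le2\tau+2|S|\sigma^2,\qquad t\sigma^2\le2\,\mathrm{err}(I)+2\theta. \tag{2}$$

Assign $B$ to the first of the following cases that applies.

*Case 1: $I$ contains only one event.* This is the event of $B$. Some bucket that meets $B$ therefore has $t\ge|I|/2$, and we choose its witness. By (2) and (S1),

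$$\mathrm{err}(S)\le10\tau+8\,\mathrm{err}(I)/q .$$

A non-deviant index $i$ lies in the regions of at most two blocks of this case. Indeed, these blocks have distinct events. If two of the events were on the same side of $i$, the region of the farther one would also contain the nearer one. Hence the terms $8\,\mathrm{err}(I)/q$ sum to at most $16\,OPT/q=16k\tau$.

*Case 2: $I$ contains at least $q$ deviants.* Choose any witness. Among the regions of this case, take a minimal subfamily with the same union. A minimal family of intervals covers no index more than twice, so this one has at most $2k/q$ members. Each member has error at most $\theta$ by Lemma 1. The chosen witnesses are disjoint subsets of the union, so their errors sum to at most $2k\tau$.

*Case 3: some bucket $J$ that meets $B$ lies inside $I$.* Choose the witness in $J$.

Suppose that at most half the indices of $J$ are deviants. By optimality, $h_J$ is the mean of the other items, so $\sigma\le2A_J$. Then (2) and (S3) give $\mathrm{err}(S)\le130\tau$.

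Suppose instead that more than half are deviants. At most half the indices of $J$ have $r_i>2A_J$. Consider giving $J$ the value $\mu$ and taking as its deviants the $|J\cap D|$ indices with largest $r_i$. This preserves the size and leaves error at most $4A_J^2|J\setminus D|$ on $J$. Since (S3) implies $A_J^2\le16\tau$, optimality gives

$$\mathrm{err}(J)\le64\tau\,|J\cap D| .$$

Summing over the distinct buckets $J$ of this kind, the errors of all witnesses chosen in this way total at most $64k\tau$.

*Case 4: none of the above.* Now $I$ has at least two events and fewer than $q$ deviants, and every bucket that meets $B$ extends beyond $I$. Lemma 1 and (2) give $t\sigma^2\le4\theta$.

If the event of $B$ is a boundary, its two buckets cover $I$. Since $|I|\ge4q$, one of them has $t\ge|I|/2-q\ge|I|/4$. Its witness has $|S|\le|I|/q$, so $\mathrm{err}(S)\le34\tau$.

If the event is a deviant, its bucket contains all of $I$ on one side of $B$. Thus $t\ge q$ by (S1). Since $|S|=1$, we get $\mathrm{err}(S)\le10\tau$.

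There are fewer than $k$ critical blocks, so the four cases total at most $(130+16+2+64)k\tau$. ∎

**Lemma 4 (Alignment Lemma).** *Suppose that the stream is partitioned into safe blocks. There is a representation of size at most $k$ and error at most $(1+3000/q)\,OPT$ whose buckets are unions of blocks and whose deviants are first indices of blocks.*

**Proof.** Isolate each block that contains at least two events, at a cost of at most $\tau$ each. Apply Lemma 2 to each critical block, with the witnesses of Lemma 3.

Each change affects the error only inside its own block, creates boundaries only at the ends of that block, and does not increase the size. The changes can therefore all be made together. Fewer than $k$ blocks are changed, so the total increase is at most $13(1+212)k\tau\le3000\,OPT/q$. ∎

### 3.2 Candidate Data Structures for Deviants.

For each block we store a record of $O(d)$ words:

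1. its length;
2. the sum of its items and the sum of their squared norms;
3. its first item, which is its only candidate deviant.

The record determines the mean and variance of the block. Records of adjacent blocks can be merged in $O(d)$ time.

Condition (S3) involves intervals that end inside blocks whose items have been discarded. The following weights let us enforce it from the records alone. We write $\psi(S)=\sum_{i\in S}\psi_i$.

**Lemma 5.** *Let the interval $I$ be a union of $t$ safe blocks. Let $V=VAR[I]$, and define $\mu$, $r_i$ and $A_J$ with respect to $I$. There are weights $\psi_i\ge0$, for $i\in I$, such that:*

1. *$\psi(I)\le3V$;*
2. *$\sum_{i\in B}r_i^2\le\psi(B)$ for each of the $t$ blocks $B$;*
3. *$A_J^2\le12\psi_p+4\tau/|J|$ for every interval $J\subseteq I$ and every $p\in J$.*

*The $t$ totals $\psi(B)$ can be computed from the records with $O(dt)$ operations.*

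**Proof.** For an index $i$ in block $B$, let $a_i$ be the root mean square of $r$ on $B$. By (1),

$$a_i^2=VAR[B]/|B|+\|AVE[B]-\mu\|^2,\qquad \sum_{i\in I}a_i^2=V .$$

Let $\Phi(p)$ be the least squared error of a nondecreasing fit to the numbers $a_i$ with $i\in I$ and $i\le p$. An empty prefix has error zero. Put $\delta_p=\Phi(p)-\Phi(p-1)\ge0$, and define $\delta'_p$ in the same way with $I$ read backwards. Set

$$\psi_p=a_p^2+\delta_p+\delta'_p .$$

The all-zero fit shows that $\sum\delta_p\le V$ and $\sum\delta'_p\le V$. This proves (1) of the lemma, and (2) is immediate.

For the third property, let $g$ be an optimal fit for the prefix ending at $p$. Restricting $g$ to the previous prefix shows that $(g_p-a_p)^2\le\delta_p$. Raising $g$ slightly on a suffix $[x,p]$ keeps it nondecreasing, so optimality gives $\sum_{i=x}^p(g_i-a_i)\ge0$. The average of $a$ on $[x,p]$ is therefore at most $g_p\le a_p+\sqrt{\delta_p}$. Symmetrically, its average on $[p,y]$ is at most $a_p+\sqrt{\delta'_p}$.

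Since $a\ge0$, its average $\bar a_J$ on $J=[x,y]$ is at most the sum of these two averages. By Cauchy–Schwarz,

$$\bar a_J^2\le\big(2a_p+\sqrt{\delta_p}+\sqrt{\delta'_p}\big)^2\le6\psi_p .$$

On a block contained in $J$, we have $\sum r_i\le\sum a_i$. At most two blocks meet $J$ partially. On such a block $B$, we have $r_i\le a_i+\|v_i-AVE[B]\|$ and $VAR[B]\le\tau$. Cauchy–Schwarz now gives $A_J\le\bar a_J+\sqrt{2\tau/|J|}$. Squaring proves the third property.

Finally, averaging a nondecreasing fit within each block keeps it nondecreasing and does not increase its error. So the values of $\Phi$ at block ends are the prefix errors of an isotonic regression on $t$ weighted numbers. Stout [17] computes the least-squares isotonic errors of all prefixes of $t$ weighted numbers in $O(t)$ operations, by pooling adjacent violators. ∎

### 3.3 Approximate Deviant Histogram on Data Streams.

#### 3.3.1 The Algorithm.

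Set $q=\lceil3000/\epsilon\rceil$ and $M=104kq$. Each arriving item is appended to the list as a block of length one. After every $M$ arrivals, the list is *compacted* as follows.

1. **Find regions.** Start with a copy of the list, viewed as a list of intervals. While it has more than $8k$ intervals, group them into consecutive pairs, possibly leaving one over. Leave unmerged the $2k$ pairs whose unions have the largest variance, and merge every other pair. Call the final intervals regions. This step is taken from [1].

2. **Weigh the blocks.** In each region $I$, compute the weights of the original blocks by Lemma 5.

3. **Merge the blocks.** In each region $I$, leave unchanged the blocks that meet its first $2q$ or last $2q$ indices. Scan the other blocks from left to right. Add the next block to the current group if the enlarged group has length at most $|I|/q$ and weight at most $VAR[I]/q$. Otherwise start a new group with that block. Each group becomes one block.

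#### 3.3.2 Correctness.

**Theorem 1.** *At the time of any query, every block in the list is safe.*

**Proof.** Define $\theta$ and $\tau$ by the stream at the time of the query. We use induction over the earlier compactions. Blocks of length one are safe, so consider a compaction whose input blocks are all safe.

An interval formed in Step 1 has variance no greater than that of each of $2k$ disjoint intervals. At least $k$ of these contain no event of the optimal representation. Each of those lies in one bucket and has no deviants, so it contributes at least its variance to $OPT$. Hence every region $I$ made of more than one block has $VAR[I]\le\theta$.

Let $B$ be a group of at least two blocks in $I$. Step 3 ensures (S1), and it ensures $\psi(B)\le VAR[I]/q\le\tau$. The second property in Lemma 5 gives (S2). Summing the third property over $p\in J\cap B$ gives

$$|J\cap B|\,A_J^2\le12\psi(B)+4\tau\le16\tau,$$

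which is (S3). All other blocks are unchanged. ∎

#### 3.3.3 Analysis.

In one region, at most $4q$ blocks are set aside at the ends. The union of two consecutive groups violates the length limit or the weight limit. Among disjoint pairs of consecutive groups, at most $q$ violate the first limit and at most $3q$ violate the second. A region therefore ends with at most $4q+8q+1\le13q$ blocks, and a compaction outputs at most $M$ blocks.

Each round of Step 1 removes at least a fifth of the intervals. With deterministic linear-time selection, a compaction of at most $2M$ blocks therefore takes $O(dM)$ time.

To make the bound hold in the worst case, we compact a copy of the list and spread the work over the next $M$ arrivals. The output then replaces the blocks from which it was computed. Each compaction receives at most $2M$ blocks, and the live list never has more than $3M$.

The records are exact integers, and the weights need only finite precision. In Lemma 5, round each nonzero $a_i$ up to a power of two. Also round the error added by each pooling step up to a multiple of $1/|I|$. The second and third properties survive, since their proofs use only upper bounds. There are fewer than $2|I|$ pooling steps, and $V$ is zero or at least $1/2$, so the total weight remains $O(V)$. Only the constant in $M$ changes.

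At a query, split each block of length at least two into its first index and the remainder. This gives $m=O(k/\epsilon)$ *pieces*, whose lengths, means and variances follow from the records. Call a representation *aligned* if its buckets are unions of pieces and its deviants are pieces of length one.

The records determine the error of every aligned representation and the values of its deviants. By Lemma 4 and Theorem 1, the best aligned representation of size at most $k$ has error at most $(1+\epsilon)OPT$. Enumeration finds it in $O(dm)$ words, although in exponential time. We have proved the main theorem.

**Theorem 2.** *For every $d$ and $k$, there is a deterministic one-pass algorithm that uses $O(dk/\epsilon)$ words and $O(d)$ worst-case time per item, and can report a $(1+\epsilon)$-approximate solution to ODH after any item.*

No step of the proof increases the number of deviants. Theorem 2 therefore also holds for ordinary $k$-bucket histograms.

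For $d=1$, the enumeration can be replaced by the exact dynamic program of [15, Sections 3.3–3.4], run on the pieces. The best deviants of a bucket are the eligible items farthest from its value, so they are among its highest and lowest eligible items. That program takes $O(k^2m^2)$ time and $O(km)=O(k^2/\epsilon)$ words. Section 4 reduces the dependence of the time on $k$ to linear.

### 3.4 Extension to kDH.

With separate budgets, deviants cannot be exchanged for boundaries, and Lemma 1 fails. The variance bound alone still gives a weaker result, by the triangle-inequality argument familiar from [4, 5].

**Theorem 3.** *A summary of $O(d(b+k)/\epsilon^2)$ words, maintained in $O(d)$ time per item, determines a $(1+\epsilon)$-approximate solution to kDH. It gives the histogram and the positions of the deviants, but not necessarily their values.*

**Proof.** Let $\delta=\epsilon/12$. Run the algorithm with budget $b+k$ and $q=\lceil\delta^{-2}\rceil$. The kDH optimum $E$ is at least the ODH optimum for that budget, so each block has variance at most $\delta^2E/(b+k)$.

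Consider a feasible representation with error $e\ge E$. Estimate $e$ by replacing every item with the mean of its block, evaluating the error, and adding the variances of all blocks. By (1), this is exact on blocks without events. The other blocks have total variance $\nu\le\delta^2e$. By the triangle inequality, the estimate differs from $e$ by at most $2\nu+2\sqrt{\nu e}\le4\delta e$. A representation minimizing the estimate thus has error at most $\frac{1+4\delta}{1-4\delta}E\le(1+\epsilon)E$. ∎

## 4 A Faster Query Algorithm

In this section $d$ is constant. We approximate the best aligned representation in time nearly linear in the number $m$ of pieces.

Two earlier ideas are used. The first is to index a dynamic program by the value of the current bucket, as Fearnhead and Rigaill [3] do for penalized segmentation with outliers; see also [14] for fast penalized segmentation. The second is to search over a penalty and splice two solutions, as Aggarwal, Schieber and Tokuyama [2] do under a Monge condition. Our costs need not satisfy that condition, and a splice may use two extra units of budget. We treat separately the case in which this loss matters.

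**Rounding.** Let piece $s$ have length $w_s$ and mean $x_s$, and let $V_0$ be the sum of the variances of the pieces. By (1), an aligned representation has error

$$V_0+\sum_{s\text{ not deviant}}w_s\|x_s-h(s)\|^2, \tag{3}$$

where $h(s)$ is the value on piece $s$. Let $E^*$ be the minimum of (3) for size at most $k$.

Let $\eta$ be the largest power of two with $nd\eta^2\le\epsilon$. Let $G$ consist of the points of $\eta\mathbb Z^d$ in a cube that contains the data and whose side is a power of two bounded by $n^{O(1)}$. The quadtree on $G$ has depth $O(\log n)$. We never build it in full.

Call a node *far* from piece $s$ if it is a single grid point, or if its diameter is at most $\epsilon$ times its distance from $x_s$. Otherwise call it *near*. Descendants of far nodes are far, and each level has $O(\epsilon^{-d})$ near nodes. The maximal far nodes partition $G$.

Put $N=\lceil4m/\epsilon\rceil$. For $h$ in a maximal far node $C$, define the integer

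$$c_s(h)=\Big\lceil Nw_s\max_{h'\in C}\|x_s-h'\|^2\Big\rceil .$$

An aligned representation with values in $G$ has a *transcript*, which is a string of tokens. For each $s$ in order, it lists $\mathsf{start}_s$ if a bucket starts at piece $s$. It then lists $\mathsf{dev}_s$ if the piece is a deviant, and $\mathsf{keep}_s(c_s(h(s)))$ otherwise.

The *size* of a string is its number of start and dev tokens. Its *cost* is the sum of the numbers in its keep tokens. Every transcript has size at most $2m$ and cost at most some integer $U=n^{O(1)}$. Let $F(j)$ be the least cost of a transcript of size at most $j$, with $F(j)=\infty$ for $j\le0$.

By (1), rounding optimal bucket means to $G$ adds at most $nd\eta^2/4\le\epsilon/4$ to the error. Hence

$$F(k)/N\le(1+\epsilon)^2(E^*-V_0+\epsilon/4)+\epsilon/4 .$$

If $E^*>0$, then $E^*\ge1/2$. If $E^*=0$, the bucket values can be taken to be data points, so $F(k)=0$.

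Conversely, a transcript of cost $c$ specifies buckets and deviants whose error, with means as bucket values, is at most $V_0+c/N$. A transcript of size at most $k$ and cost at most $(1+\epsilon)F(k)$ therefore gives error $(1+O(\epsilon))E^*$.

**Data structure.** A *circuit* computes sets of strings. Its inputs are the empty set, the empty string and single tokens. Its gates are binary unions and concatenations.

**Lemma 6.** *A circuit whose output is the set of all transcripts can be built with $O(m\epsilon^{-d}\log n)$ gates, in time of the same order.*

**Proof.** Let $Q_s(h)$ be the set of transcripts of representations of the first $s$ pieces whose last bucket has value $h$. Let $Z_s=\bigcup_hQ_s(h)$ for $s\ge1$. Put $Q_0(h)=\emptyset$, and let $Z_0$ contain only the empty string. Then

$$Q_s(h)=\big(Q_{s-1}(h)\cup Z_{s-1}\,\mathsf{start}_s\big)\,T_s(h),$$

where $T_s(h)$ contains $\mathsf{keep}_s(c_s(h))$, and also $\mathsf{dev}_s$ if $w_s=1$.

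This update is a map of the form $X\mapsto XA\cup B$, and the map is the same throughout a maximal far node. Such maps distribute over nonempty unions. They can be applied or composed with $O(1)$ gates, since $(XA\cup B)A'\cup B'=X(AA')\cup(BA'\cup B')$.

We propagate the updates lazily. Each quadtree node $C$ holds a set $Y_C$ and a pending map $f_C$, both given by gates. Nodes not yet created hold the empty set and the identity. The invariant is that applying to $Y_C$ the maps of the proper ancestors of $C$, from its parent upwards, gives $\bigcup_{h\in C}Q_s(h)$.

To *apply* $f$ at $C$, replace $Y_C$ by $f(Y_C)$ and $f_C$ by $f\circ f_C$. Process piece $s$ in three steps.

1. At each near node, from the top down, apply its pending map at its children and reset that map to the identity.
2. Apply the update at each maximal far node.
3. At each near node, from the bottom up, recompute $Y_C$ as the union of the sets of its children.

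This maintains the invariant and leaves $Z_s$ at the root. It creates $O(\epsilon^{-d}\log n)$ gates per piece. ∎

When evaluating the circuit, we store a string by its size, its cost and pointers to its two factors, skipping empty factors. Concatenation takes constant time, and a transcript can be written out in $O(m)$ time.

**Algorithm.** Let $\Gamma$ be the number of gates, let $F=F(k)$, and let $W=\lceil7/\epsilon\rceil$. We run the procedures of Lemmas 7 and 9, and return the cheapest transcript of size at most $k$ that either finds. The second procedure is needed only if $k>W$.

**Lemma 7.** *If $F(k-W)>4F$, a transcript of size at most $k$ and cost $F$ can be found in $O(\Gamma W^2\log n)$ time.*

**Proof.** For each $E\in\{0,1,2,4,\dots\}$ up to $2U$, evaluate the circuit while keeping at most $W$ strings per gate. At a gate, form all candidates from its input lists and discard those of cost above $E$. If any remain, let $j_0$ be their least size. Keep a cheapest candidate of each size in $[j_0,j_0+W)$ that occurs. This takes $O(W^2)$ time per gate.

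Some tested value satisfies $F\le E\le2F$. Fix an optimal transcript and a derivation of it in the circuit. We claim that whenever a gate produces a substring $\omega$ in this derivation, its list has a string of the same size as $\omega$ and no greater cost.

By induction, there is such a candidate, and its cost is at most $E$. Suppose its size were at least $j_0+W$. In the derivation, substitute for $\omega$ the retained candidate of size $j_0$. The result belongs to the output of the circuit, so it is a transcript. It has size at most $k-W$ and cost at most $F+E\le4F$, contrary to the hypothesis. The claim follows, and at the output gate it proves the lemma. ∎

**Lemma 8 (Splicing Lemma).** *Let transcripts $P$ and $P'$ have sizes $p$ and $p'$, and let $t$ be an integer with $p\le t<p'$. In $O(m)$ time one can find a transcript of size at most $t+2$ and cost at most*

$$\frac{p'-t}{p'-p}\,\mathrm{cost}(P)+\frac{t-p}{p'-p}\,\mathrm{cost}(P').$$

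**Proof.** Give each piece two slots, one for its optional start token and one for its other token. Along the $2m$ slots, the running size of $P'$ minus that of $P$ moves from $0$ to $\Delta=p'-p$ in steps of at most one. Cut where it first reaches $1,\dots,\Delta-1$. This gives $\Delta$ runs of slots, each with size difference exactly one.

For each of the $\Delta$ cyclic windows of $t-p$ consecutive runs, form the hybrid that follows $P'$ inside the window and $P$ outside it. Every hybrid has size $t$, and their average cost is the displayed quantity. Prefix sums find the cheapest.

This hybrid switches its source at most twice. For each switch, add a start token, if there is none, to the piece that owns the slot just after the switch. Give each piece its value in the representation that supplied its second slot. If a piece now has no start token, then both its slots and the preceding slot have the same source. It therefore has the same value as the preceding piece, and the result is a transcript. ∎

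**Lemma 9.** *If $F(k-W)\le4F$, a transcript of size at most $k$ and cost at most $(1+\epsilon)F$ can be found in $O(\Gamma\log n)$ time.*

**Proof.** The hypothesis implies $k>W$. Put $t=k-2$ and $\gamma=1/(2mW)$. For $\lambda\ge0$, let $L(\lambda)$ be the minimum of $\mathrm{cost}+\lambda\cdot\mathrm{size}$ over all transcripts. A minimizer is found in $O(\Gamma)$ time by keeping one string per gate.

If the minimizer for $\lambda=\gamma$ has size at most $t$, return it. Its cost is an integer no greater than $F+1/W$, and hence at most $F$.

Otherwise, note that the minimizer for $\lambda=U+1$ has size one. Binary search over multiples of $\gamma$ finds a $\lambda$ whose minimizer $P$ has size at most $t$, while the minimizer $P'$ for $\lambda-\gamma$ has size above $t$. Both satisfy $\mathrm{cost}+\lambda\cdot\mathrm{size}\le L(\lambda)+1/W$. Lemma 8 then gives a transcript of size at most $k$ and cost at most $L(\lambda)-\lambda t+1/W$.

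We know that $L(\lambda)\le F+\lambda k$ and that $L(\lambda)\le4F+\lambda(k-W)$. Combining these bounds with weights $1-2/W$ and $2/W$ gives

$$L(\lambda)\le(1+6/W)F+\lambda t .$$

The cost is therefore at most $(1+6/W)F+1/W$. By integrality it is zero if $F=0$. Otherwise it is at most $(1+7/W)F$. ∎

Rescaling $\epsilon$ by a constant gives the following.

**Theorem 4.** *For constant $d$, the algorithm of Theorem 2 can answer a query deterministically in $O(k\epsilon^{-d-3}\log^2n)$ time, using at most that many words of temporary memory.*

## 5 Multivariate Data Streams

Theorem 2 holds in every dimension, but the quadtree is efficient only when $d$ is small. For large $d$, we take candidate bucket values from the data instead.

**Theorem 5.** *For every $d$, the algorithm of Theorem 2 can answer a query deterministically with $d(k/\epsilon)^{O(1/\epsilon)}$ time and temporary memory.*

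**Proof.** We use the sampling argument of Inaba, Katoh and Imai [11]. In a bucket of the best aligned representation, sample $\ell=\lceil1/\epsilon\rceil$ non-deviant pieces independently, with probabilities proportional to their lengths. Use the average of their means as the bucket value. (A bucket consisting only of deviants can take any value.)

By (1) and independence, the bucket's contribution to the sum in (3) is multiplied in expectation by $1+1/\ell$. We therefore lose at most a factor $1+\epsilon$ by restricting all bucket values to the at most $m^\ell$ averages of $\ell$ piece means.

The restricted problem is solved exactly by dynamic programming. A state consists of the current piece, the size used and the current bucket value. At each piece we continue the bucket or start a new one, and then keep the piece or, if it has length one, make it a deviant. There are $O(km^{\ell+1})$ states. Rescaling $\epsilon$ completes the proof. ∎

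**Lower bounds.** The bound $dk/\epsilon$ cannot be improved, for all parameters at once, by lowering any of its three exponents.

**Theorem 6.** *Consider a one-pass algorithm that gives a $(1+\epsilon)$-approximation to ODH with probability at least $2/3$.*

1. *For $n\ge k$, it needs $\Omega(dk\log n)$ bits.*
2. *For $k=2$, sufficiently small $\epsilon$, and $d\ge C\log(1/\epsilon)$ with $C$ an absolute constant, it needs $\Omega(\epsilon^{-1}\log(1/\epsilon))$ bits on streams of length $\Theta(\epsilon^{-2})$.*

**Proof.** For the first bound, present $k$ arbitrary vectors from $\{1,\dots,n\}^d$, and repeat the last until the stream has length $n$. Then $OPT=0$, so a correct output identifies one of $n^{dk}$ inputs. Fixing the random bits and counting gives the bound.

For the second, let $g=\lfloor1/(4\epsilon)\rfloor$ and $K=128g^2$. By Hoeffding's inequality and a union bound, there are $u_0,\dots,u_g\in\{\pm1\}^d$ with $|\langle u_a,u_b\rangle|\le d/8$ for $a\ne b$. Given a permutation $\pi$ of $\{1,\dots,g\}$ and an index $a\ge1$, form the stream

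$$\underbrace{u_0,\dots,u_0}_{K},\ -u_{\pi(1)},\,u_{\pi(1)},\ \dots,\ -u_{\pi(g)},\,u_{\pi(g)},\ \underbrace{u_a,\dots,u_a}_{K}.$$

Let $\Sigma_y$ be the sum of the first $y$ middle items. Two buckets split after these items, with values $u_0$ and $u_a$, have error

$$4gd+2\langle\Sigma_y,\,u_a-u_0\rangle .$$

For $y^*=2\pi^{-1}(a)-1$, this is at most $4gd-7d/4$. For every other $y\in[0,2g]$, it is at least $4gd-d/2$. Replacing a bucket value by the mean saves at most $(4g\sqrt d)^2/K=d/8$, so these other splits have error at least $4gd-3d/4$ with any values.

A split inside the first or last run is no better than $y=0$ or $y=2g$, respectively. One bucket with at most one deviant has error at least $(K-1)\|u_0-u_a\|^2/2>4gd$.

Thus every representation that does not split at $y^*$ has error at least $OPT+d>(1+\epsilon)OPT$. A correct output reveals $\pi^{-1}(a)$.

Now choose $\pi$ uniformly. Given the random bits and the memory just before the last run, Fano's inequality bounds the entropy of each $\pi^{-1}(a)$ by $1+\frac13\log_2g$. The memory must therefore have at least

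$$\log_2g!-g\big(1+\tfrac13\log_2g\big)=\Omega(g\log g)$$

bits. ∎

On the streams of the second bound, with $d=\Theta(\log(1/\epsilon))$, Theorem 2 uses $O(\epsilon^{-1}\log^2(1/\epsilon))$ bits.

## 6 Concluding Remarks

One candidate from each of $O(k/\epsilon)$ blocks suffices to find near-optimal deviants in any dimension, and the blocks can be maintained as fast as the stream can be read. We have not optimized the constants or evaluated the algorithm experimentally.

Three questions are not settled here. Our lower bounds treat $k$ and $\epsilon$ separately, so less space may suffice when $k$ is large or $d$ is fixed. Our fast queries use more temporary memory than the summary occupies. Finally, for kDH our bound is quadratic in $1/\epsilon$ and gives only the positions of the deviants.
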